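\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Cheap disturbances for the KS equation]{The cheap disturbance limit in robust
control of the Kuramoto--Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the robust Stackelberg problem for the clamped Kuramoto--Sivashinsky equation, a leader
fixes a control $h$, and then a follower and a disturbance, with prices $\ell^2$ and
$\gamma^2$, play an open--loop zero--sum game. This game has been studied for large
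$\gamma$. We solve it to leading order as $\gamma\to0$, for a fixed horizon, initial datum
and target, and for arbitrary open control and observation regions. If $\gamma/\ell$ has a
finite limit and $\gamma^2h$ converges in $L^2$, then the upper and lower values,
multiplied by $\gamma^2$, have explicit limits. When $\gamma^2h\to0$, these limits differ
exactly when $\lim\gamma/\ell$ exceeds an explicit geometric threshold, and then there is
no saddle point for small $\gamma$. The main tool is a least action formula for the energy
of the solution, which holds up to $o(R)$ uniformly over all forces of $L^2$ norm at most
$R$. In particular, the largest squared $L^2$ norm that such forces can give to the solution
on $(0,1)\times(0,T)$ is $2\sqrt{T/3}\,R+O(R^{99/100})$.
\end{abstract}

\maketitle

\section{Main problems. Robust control with a cheap disturbance}

A robust control problem can be read as a game. A controller tries to keep a state near a
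target, a disturbance tries to push it away, and both pay for their actions. For a linear
system the price $\gamma^2$ charged to the disturbance cannot be too low. As soon as
$\gamma$ is smaller than the $L^2$ gain from the disturbance to the observed state, every
open--loop control has infinite worst--case cost; see \cite{BB} for the linear theory.

For nonlinear partial differential equations this game was formulated in \cite{BTZ} for the
Navier--Stokes system and in \cite{HT} for the Kuramoto--Sivashinsky (KS) equation. A
Stackelberg leader, who moves first and has a controllability objective, was added in
\cite{HdT} for heat equations and in \cite{MdT} for the Navier--Stokes system. Montoya and
Breton \cite{MB} treated the KS equation, and a linear stochastic version appears in
\cite{EOR}. In all these works $\gamma$ is taken large, with the purpose of making the cost
concave in the disturbance.

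Here we ask what becomes of the game of \cite{MB} when $\gamma$ is small. The term $uu_x$
drives energy towards small scales, where it is dissipated, and we will see that this
prevents the breakdown of the linear theory. The game stays finite, but it is fully
nonlinear and no longer concave in the disturbance. Nevertheless, it can be solved to
leading order. Our contributions are the following.
\begin{enumerate}
\item[1.] We compute, up to $o(R)$, the energy of the KS solution driven by an arbitrary
force of $L^2$ norm at most $R$. This gives the sharp constant in the nonlinear $L^2$ gain
for large forces.
\item[2.] We describe the worst disturbance as $\gamma\to0$. Against controls of size
$O(\gamma^{-2})$ it is, to leading order, a fixed profile plus a bang--bang term with one
switching point.
\item[3.] We find the leading terms of both values of the game when $\gamma/\ell$ and the
rescaled leader control converge. For leaders of size $o(\gamma^{-2})$ we determine exactly
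when these terms differ. We also show that a leader of size $\gamma^{-2}$ can always make
them agree.
\end{enumerate}

\subsection{Main problems}
Let $T>0$, $Q:=(0,1)\times(0,T)$, and let $\omega,\Oc,\Od$ be nonempty open subsets of
$(0,1)$, in any relative position. Set $Q_d:=\Od\times(0,T)$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the scalar product and norm of $L^2(0,1)$, and $\langle\cdot,\cdot\rangle$
and $\|\cdot\|_Q$ for those of $L^2(Q)$. The norm of $L^\infty(0,1)$ is $\|\cdot\|_\infty$.
The data $u_0\in H_0^2(0,1)$ and $u_d\in L^2(Q_d)$ are fixed throughout.

For $f\in L^2(Q)$, let $u=u[f]$ be the solution (see Lemma \ref{lem.wp}) of
\begin{equation}\label{eq.ks}
\begin{cases}
u_t+u_{xxxx}+u_{xx}+uu_x=f&\text{in }Q,\\
u(0,t)=u(1,t)=u_x(0,t)=u_x(1,t)=0&\text{on }(0,T),\\
u(\cdot,0)=u_0&\text{in }(0,1).
\end{cases}
\end{equation}
The leader control $h\in L^2(\omega\times(0,T))$ and the follower control
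$v\in L^2(\Oc\times(0,T))$ are extended by zero, and the disturbance $\psi$ ranges over
$L^2(Q)$. For $\gamma,\ell>0$, the cost functional of \cite{MB} is
\[
J(v,\psi;h):=\frac12\iint_{Q_d}\big|u[h+v+\psi]-u_d\big|^2dxdt
+\frac{\ell^2}{2}\|v\|_Q^2-\frac{\gamma^2}{2}\|\psi\|_Q^2 .
\]
The upper and lower values of the game are
\begin{equation}\label{eq.values}
J^+(h):=\inf_v\sup_\psi J(v,\psi;h),\qquad J^-(h):=\sup_\psi\inf_vJ(v,\psi;h).
\end{equation}
A saddle point is a pair $(\bar v,\bar\psi)$ such that
$J(\bar v,\psi;h)\le J(\bar v,\bar\psi;h)\le J(v,\bar\psi;h)$ for all $(v,\psi)$. If there
is one, then $J^+(h)=J^-(h)$.

\begin{problem}\label{p1}
Worst disturbance. Given $h$ and $v$, find the maximum and the maximizers of $J(v,\cdot\,;h)$
to leading order as $\gamma\to0$.
\end{problem}

\begin{problem}\label{p2}
Values of the game. Find $J^\pm(h)$ to leading order as $\gamma\to0$, and decide when there
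is a duality gap at this order.
\end{problem}

\subsection{Main results}
All the answers are expressed through one family of profiles. For $X\in[0,1]$, set
\[
m:=|\Od|,\qquad b(x):=\frac m2-|\Od\cap(0,x)|,\qquad k_X(x):=b(x)+\frac m2\sgn(x-X).
\]
Note that $|b|\le m/2$ and $|k_X|\le1$. Let $\Gamma:=H^1(0,T;[0,1])$. For a path
$X\in\Gamma$ we also write $k_X$ for the function $(x,t)\mapsto k_{X(t)}(x)$.

\begin{theorem}\label{thm.energy}
There is a nonincreasing function $\varepsilon$, depending only on $T$, $\|u_0\|$ and $\Od$,
with $\varepsilon(R)\to0$ as $R\to\infty$, such that for all $R\ge1$ and $\|f\|_Q\le R$,
\begin{equation}\label{eq.energy}
\bigg|\frac12\iint_{Q_d}u[f]^2\,dxdt-\sup_{X\in\Gamma}
\Big(\langle f,k_X\rangle-\frac m2\int_0^T\dot X^2dt\Big)\bigg|\le\varepsilon(R)R.
\end{equation}
If $\Od$ is a finite union of intervals, one can take $\varepsilon(R)=CR^{-1/100}$. In
particular,
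\begin{equation}\label{eq.gain}
\sup_{\|f\|_Q\le R}\|u[f]\|_Q^2=2\sqrt{T/3}\;R+O(R^{99/100})\qquad\text{as }R\to\infty .
\end{equation}
\end{theorem}

Thus the tracking term is, to leading order, a \emph{convex} function of the force. The force
may oscillate or concentrate at any scale.

Theorem \ref{thm.energy} says that the energy is the one predicted by the inviscid Burgers
equation with no inflow at the boundary. The link between the two equations is well known.
Giacomelli and Otto \cite{GO} used it to bound periodic KS solutions. Otto \cite{O} and
Goldman, Josien and Otto \cite{GJO} proved that the transport term is coercive for forced
periodic Burgers equations. Their estimates already display the scaling
$u\sim\sqrt R$, with unspecified constants.

That the energy inequality alone selects the entropy solution is due to Panov \cite{P} and
to De Lellis, Otto and Westdickenberg \cite{DOW}. For bounded solutions, a quantitative form
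is given in \cite{LO}, and the vanishing hyperviscosity limit is treated in \cite{T}. The
closest recent result that we know is \cite[Proposition 5.2]{LKQZ}. It compares the unforced
KS equation on the line with the Hopf--Lax formula during a time $2/M$, where $M$ bounds
$|u|$. In our setting there are clamped ends and a rough force, no $L^\infty$ bound of order
$\sqrt R$ is available, and the estimate must last for about $\sqrt R$ crossing times.

Our second result answers Problem \ref{p1}.

\begin{theorem}\label{thm.worst}
For all $\gamma,\ell>0$ and every $h$, all the extrema in \eqref{eq.values} are finite and
attained. Moreover, there are numbers $\varepsilon_\gamma$, independent of $\ell,h,v$ and
tending to $0$ as $\gamma\to0$, such that the following holds for $0<\gamma\le1$, with
$N:=1+\gamma^2\|h+v\|_Q$.
\begin{enumerate}
\item[a)] The worst--case cost satisfies
\[
\Big|\max_\psi J(v,\psi;h)-J(v,\gamma^{-2}b;h)-\frac{Tm^2}{8\gamma^2}\Big|
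\le\frac{\varepsilon_\gamma N}{\gamma^2}.
\]
\item[b)] For every maximizer $\psi$ there is $X\in\Gamma$ such that
$\|\gamma^2\psi-k_X\|_Q^2\le\varepsilon_\gamma N$.
\end{enumerate}
\end{theorem}

Part a) is a certainty equivalence principle. Among controls of size $O(\gamma^{-2})$,
optimizing against the worst disturbance amounts, to leading order, to optimizing against the
single stationary force $\gamma^{-2}b$. By b), this force is itself far from every worst
disturbance.

To answer Problem \ref{p2}, we introduce the compact convex subset of $L^2(0,1)$
\[
\mathcal K:=\{b+\mu:\ \mu\text{ is nondecreasing on }(0,1),\ |\mu|\le m/2\}.
\]
Given $\sigma\ge0$, we define, for $k\in\mathcal K$ and $H\in L^2(0,1)$,
\[
\Phi^-(k;H):=(H,k)+\frac12\|k\|^2-\frac{\sigma^2}{2}\|k1_{\Oc}\|^2,\qquad
\Phi^+(k;H):=\Phi^-(k;H)+\frac{m^2}{8}-\frac12\|k-b\|^2 .
\]

\begin{theorem}\label{thm.values}
Consider a sequence of triples $(\gamma,\ell,h)$ such that $\gamma\to0$,
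$\gamma/\ell\to\sigma\in[0,\infty)$ and $\gamma^2h\to H$ in $L^2(Q)$. Then
\[
\gamma^2J^\pm(h)\longrightarrow j^\pm:=\int_0^T\max_{k\in\mathcal K}\Phi^\pm(k;H(t))\,dt .
\]
If $v$ attains $J^+(h)$, then $\gamma\ell v\to-\sigma k^*1_{\Oc}$ in $L^2(Q)$, where
$k^*(t)$ maximizes $\Phi^+(\cdot\,;H(t))$ for almost every $t$.
\end{theorem}

Let $\sigma_*\in[0,\infty]$ be the supremum of those $\sigma\ge0$ for which, with $X=0$ or
with $X=1$,
\begin{equation}\label{eq.threshold}
\int_X^Yb\,dx\ \ge\ \sigma^2\int_X^Yk_X1_{\Oc}\,dx\qquad\text{for all }Y\in[0,1].
\end{equation}
The integrals are oriented. This number depends only on $\Oc$ and $\Od$.

\begin{corollary}\label{cor.gap}
In the setting of Theorem \ref{thm.values}, the following statements hold.
\begin{enumerate}
\item[a)] If $H=0$, then $j^+=j^-$ if and only if $\sigma\le\sigma_*$. For each
$\sigma>\sigma_*$ there is $c>0$ such that $J(\cdot,\cdot\,;h)$ has no saddle point whenever
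$\gamma\le c$, $\ell=\gamma/\sigma$ and $\|h\|_Q\le c\gamma^{-2}$.
\item[b)] If $\Oc$ and $\Od$ are symmetric about $1/2$, then $\sigma_*=0$. In this case, for
$H=0$ and $\sigma\le1$,
\[
j^+-j^-=\tfrac18\,T\sigma^2\,|\Oc|\,|\Od|^2 .
\]
\item[c)] If $\Oc=\Od=(0,1)$ and $H=0$, then
\[
\frac{j^-}{T}=\frac{\max\{1-\sigma^2,0\}}{6},\qquad
\frac{j^+}{T}=\begin{cases}\dfrac16-\dfrac{\sigma^2}{24},&\sigma\le1,\\[2mm]
\dfrac1{12}+\dfrac1{24\sigma^2},&\sigma\ge1.\end{cases}
\]
\item[d)] For all $\omega,\Oc,\Od$ and $\sigma$, there is a bounded time--independent $H$,
supported in $\omega$, for which $j^+=j^-$.
\end{enumerate}
\end{corollary}

\begin{remark}
In the Stackelberg strategy of \cite{MB}, the response to the leader is by definition a
saddle point. If $\gamma/\ell=\sigma>\sigma_*$ and $\gamma$ is small, part a) shows that any
leader for whom this response exists has norm larger than $c\gamma^{-2}$. This is so even
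when the initial datum, the target and the trajectory to be reached are all zero.
\end{remark}

Section \ref{sec.energy} contains the proof of Theorem \ref{thm.energy}. The game is
analyzed in Section \ref{sec.game}. Section \ref{sec.comments} lists some questions, and
the Appendix records two standard facts.

\section{The energy of the forced equation}\label{sec.energy}

In this section $R\ge1$, $\|f\|_Q\le R$ and $u=u[f]$. Constants $C$ depend only on $T$ and
$\|u_0\|$, and integrals without limits are taken over $x\in(0,1)$. Set
\[
F(x,t):=\int_0^xf(y,t)\,dy,\qquad w:=u_{xx}+u,
\]
\[
\phi(x,t):=\int_0^xu_0\,dy+\int_0^t\big(F-\tfrac12u^2-w_x\big)(x,s)\,ds .
\]
Then $\phi\in H^1(0,T;H^1(0,1))$, $\|F(t)\|_\infty\le\|f(t)\|$, and
\begin{equation}\label{eq.phi}
\phi_x=u,\qquad \phi_t+\tfrac12u^2+w_x=F .
\end{equation}
The proof has two steps.
\begin{enumerate}
\item[i)] We show that the energy is determined by $F$ and by the single number
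$\Lambda:=\phi(0,T)$.
\item[ii)] We compare $\Lambda$ with the least action
\[
\mathcal A(f):=\inf_{X\in\Gamma}\int_0^T\big(\tfrac12\dot X^2+F(X(t),t)\big)dt .
\]
\end{enumerate}

\subsection{A priori estimates}
Let $I_1,I_2,\dots$ be the connected components of $\Od$, and put
\[
\varepsilon_1(R):=\inf_{n\ge1}\Big(nR^{-1/6}+\sum_{j>n}|I_j|\Big).
\]
This function is nonincreasing and tends to $0$. It is $O(R^{-1/6})$ if there are finitely
many components.

\begin{lemma}\label{lem.apriori}
We have
\begin{equation}\label{eq.apriori}
|\Lambda|+\|u\|_Q^2\le CR,\qquad \sup_t\|u(t)\|^2+\|w\|_Q^2\le CR^{3/2},\qquad
\int_0^T\|u_x\|_\infty^2dt\le CR^{11/8},
\end{equation}
and
\begin{equation}\label{eq.balance}
\Big|\frac12\iint_{Q_d}u^2\,dxdt-\iint_{Q_d}F\,dxdt+m\Lambda\Big|\le C\varepsilon_1(R)R .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
E:=1+\sup_t\|u(t)\|^2+\|u_{xx}\|_Q^2,\qquad p(x):=\int_0^Tu^2dt,\qquad W(x):=\int_0^Tw\,dt .
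\]
Multiplying \eqref{eq.ks} by $u$ and using $2\|u_x\|^2\le\|u\|^2+\|u_{xx}\|^2$, we get
\begin{equation}\label{eq.basic}
\frac{d}{dt}\|u\|^2+\|u_{xx}\|^2\le\|u\|^2+2(f,u).
\end{equation}
Hence
\begin{equation}\label{eq.E}
E\le C\big(1+\|p\|_\infty+R\|p\|_\infty^{1/2}\big).
\end{equation}
Next we integrate \eqref{eq.phi} in time:
\begin{equation}\label{eq.mean}
\tfrac12p(x)+W'(x)+\Lambda=\int_0^TF(x,t)\,dt-\int_0^x\big(u(y,T)-u_0(y)\big)dy .
\end{equation}
The right--hand side is bounded by $C(R+E^{1/2})$, and $\|W\|\le CE^{1/2}$.

Let $I\subset(0,1)$ be an interval of length $\lambda:=E^{-1/9}$. Let $\rho_I$ be the
probability density on $I$ obtained by rescaling a fixed one in $C_c^\infty(0,1)$. Then
$|\int\rho_IW'|\le C\lambda^{-3/2}E^{1/2}=CE^{2/3}$, and \eqref{eq.mean} gives
\[
\Big|\frac12\int\rho_Ip+\Lambda\Big|\le C(R+E^{2/3}).
\]
On $I=(0,\lambda)$ the boundary conditions imply $u^2\le\lambda^3\|u_{xx}\|^2$, so that
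$p\le E^{2/3}$ there. Consequently $|\Lambda|\le C(R+E^{2/3})$, and the same bound holds for
$\int\rho_Ip$ for every $I$. We now integrate in time the rescaled Sobolev inequality
\[
\sup_Iu^2\le C\int\rho_Iu^2+C\lambda^3\|u_{xx}\|^2
\]
and find $\|p\|_\infty\le C(R+E^{2/3})$. Then \eqref{eq.E} reads
$E\le C(R^{3/2}+E^{2/3}+RE^{1/3})$. It follows that $E\le CR^{3/2}$ and
$|\Lambda|+\|p\|_\infty\le CR$. The last bound in \eqref{eq.apriori} comes from
$\|u_x\|_\infty^2\le2\|u\|^{1/2}\|u_{xx}\|^{3/2}$ and H\"older's inequality.

Returning to \eqref{eq.mean}, we see that $\|W'\|_\infty\le CR$. By interpolation,
\[
\|W\|_\infty\le C\big(\|W\|^{2/3}\|W'\|_\infty^{1/3}+\|W\|\big)\le CR^{5/6}.
\]
Thus $|\int_{\Od}W'|\le CnR^{5/6}+CR\sum_{j>n}|I_j|$ for every $n$. Integrating
\eqref{eq.mean} over $\Od$ yields \eqref{eq.balance}.
\end{proof}

\subsection{Comparison with the least action}

\begin{proposition}\label{prop.action}
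We have $|\Lambda-\mathcal A(f)|\le CR^{99/100}$.
\end{proposition}

For a second--order equation, an estimate of this kind would come from the maximum
principle. We replace it by an energy estimate with an exponential weight. The favorable
sign of the quartic term in \eqref{eq.second} below is the mechanism found in \cite{DOW},
where the energy inequality is combined with the equation for the potential. The weight is
the one familiar from the Cole--Hopf transformation.

\begin{proof}
By \eqref{eq.apriori} and the bound $|\mathcal A(f)|\le CR$, we may suppose that $R$ is
large. The number $\Lambda=-\int_0^Tu_{xxx}(0,t)dt$ depends continuously on $f\in L^2(Q)$ by
Lemma \ref{lem.wp}, and $\mathcal A$ is Lipschitz. So we may also suppose that
$f\in C_c^\infty(Q)$. We fix the parameters
\begin{equation}\label{eq.parameters}
\tau:=R^{-1/100},\qquad\eta:=\tau^2\le\tfrac18,\qquad\delta:=\tau^{10},\qquad
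a:=(\tau R)^{1/2},\qquad\kappa:=\frac1{a\delta}.
\end{equation}

\noindent{\bf An averaging operator.}
Take $\xi\in C_c^\infty(\eta,1-\eta)$ with $0\le\xi\le1$, $\xi=1$ on $[2\eta,1-2\eta]$ and
$|\xi^{(j)}|\le C\eta^{-j}$ for $j\le2$. The map $\vartheta(x):=\frac12+\int_{1/2}^x\xi$ sends
$[0,1]$ into $[\eta,1-\eta]$, and $|\vartheta(x)-x|\le2\eta$. With a fixed probability density
$\rho\in C_c^\infty(-1,1)$, define
\[
(Py)(x):=\int_{-1}^1\rho(s)\,y(\vartheta(x)+\eta s)\,ds .
\]
The operator $P$ preserves order and constants. We have $(Py)_x=\xi P(y_x)$, and so
$|(Py)_x|^2\le P(y_x^2)$ by Jensen's inequality. Moreover, for $j\le2$ and $\nu\in\{1,2\}$,
\begin{equation}\label{eq.P}
\begin{gathered}
\|Py-y\|_\infty\le C\eta^{1/2}\|y_x\|,\qquad\|P(y_x)\|_\infty\le C\eta^{-3/2}\|y\|,\\
\|\partial_x^jPy\|_\infty\le C\eta^{-j-1/\nu}\|y\|_{L^\nu(0,1)} .
\end{gathered}
\end{equation}

\noindent{\bf Upper bound for $\Lambda$.}
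Applying $P$ to \eqref{eq.phi}, we obtain
\[
(P\phi)_t+\tfrac12|(P\phi)_x|^2\le F+C\eta^{1/2}\|f\|+C\eta^{-3/2}\|w\| .
\]
Therefore, along any $X\in\Gamma$,
\[
\frac d{dt}\,P\phi(X(t),t)\le\tfrac12\dot X^2+F(X(t),t)+C\eta^{1/2}\|f\|+C\eta^{-3/2}\|w\| .
\]
Since $P\phi(\cdot,0)\le\|u_0\|$ and $P\phi(\cdot,T)\ge\Lambda-\|u(T)\|$, we deduce from
\eqref{eq.apriori} that
\[
\Lambda\le\mathcal A(f)+C(\tau R+\tau^{-3}R^{3/4})\le\mathcal A(f)+C\tau R .
\]

\noindent{\bf A comparison function.}
Let $S$ be the value function of Lemma \ref{lem.hj}. It satisfies $S_t+\frac12S_x^2=F$ almost
everywhere, $S(\cdot,0)=0$, $S(\cdot,T)\ge\mathcal A(f)$ and $|S|\le CR$. Integrating its
equation over $Q$ gives $\|S_x\|_Q^2\le CR$. Put
\[
\varphi:=PS,\qquad\zeta:=\varphi_x=\xi P(S_x),\qquad
D:=F-\varphi_t-\tfrac12\zeta^2=(F-PF)+\tfrac12\big(P(S_x^2)-\zeta^2\big).
\]
The last bracket is nonnegative, and
$D_x=f-\xi Pf+\frac12(P(S_x^2))_x-\zeta\zeta_x$. Hence, by \eqref{eq.P}, for almost every $t$
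and $j\le2$,
\begin{equation}\label{eq.D}
D\ge-C\eta^{1/2}\|f\|,\qquad\|D_x\|\le C\eta^{-2}\big(\|f\|+\|S_x\|^2\big),\qquad
\|\partial_x^j\zeta\|_\infty\le C\eta^{-j-1/2}\|S_x\| .
\end{equation}

Let $q:=\phi-\varphi$, $r:=q_x=u-\zeta$ and $G:=e^{-\kappa q}$. Since $\zeta$ vanishes near
the endpoints, $r(t)\in H_0^2(0,1)$. From \eqref{eq.phi} we have
$q_t=D-\zeta r-\frac12r^2-w_x$, whence
\begin{equation}\label{eq.G}
\begin{gathered}
G_x=-\kappa rG,\qquad G_t=-\zeta G_x+\kappa G\big(\tfrac12r^2+w_x-D\big),\\
r_t=D_x-(\zeta r)_x-rr_x-w_{xx}.
\end{gathered}
\end{equation}

\noindent{\bf The weighted functional.}
Let $\chi(x):=\min\{1,x/\delta,(1-x)/\delta\}$, and note that $\chi\zeta=\zeta$ because
$\delta\le\eta$. We consider the positive, absolutely continuous function
\[
\mathcal L(t):=\int\chi G+\frac1{2a^2}\int Gr^2 .
\]
As $\int\chi=1-\delta\ge\frac12$ and $\kappa a=1/\delta$,
\[
\|G\|_\infty\le\min G+\kappa\int G|r|\le2\mathcal L+\frac1\delta\Big(2\mathcal L\int G\Big)^{1/2},
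\qquad\int G\le\mathcal L+\delta\|G\|_\infty .
\]
These two inequalities imply
\begin{equation}\label{eq.Gbounds}
\int G\le C\mathcal L,\qquad\|G\|_\infty\le C\delta^{-1}\mathcal L .
\end{equation}

We differentiate the two parts of $\mathcal L$ by means of \eqref{eq.G}. No boundary terms
appear, because $\chi$, $r$ and $r_x$ vanish at the endpoints. First,
\[
\frac d{dt}\int\chi G=\int\zeta_xG+\kappa\int\chi G\big(\tfrac12r^2-D\big)
-\kappa\int Gw(\chi'-\kappa\chi r).
\]
The last term is at most
\[
\frac1{2a^2}\int Gw^2+\kappa^2a^2\int G(\delta^{-2}+\kappa^2r^2)
\le\frac1{2a^2}\int Gw^2+C\delta^{-4}\mathcal L .
\]
Using \eqref{eq.D} and \eqref{eq.Gbounds} for the other terms, we arrive at
\begin{equation}\label{eq.first}
\frac d{dt}\int\chi G\le\frac1{2a^2}\int Gw^2
+C\big(\|\zeta_x\|_\infty+\kappa a^2+\kappa\eta^{1/2}\|f\|+\delta^{-4}\big)\mathcal L .
\end{equation}

For the second part we use the identities
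\begin{align*}
-\frac12\int\zeta G_xr^2-\int Gr(\zeta r)_x&=-\frac12\int\zeta_xGr^2,\\
\frac\kappa4\int Gr^4-\int Gr^2r_x&=\Big(\frac14-\frac13\Big)\kappa\int Gr^4,\\
\frac\kappa2\int Gr^2w_x-\int Grw_{xx}&=-\int Gw\big(r_{xx}-2\kappa rr_x+\tfrac12\kappa^2r^3\big).
\end{align*}
Since $r_{xx}=w-r-\zeta-\zeta_{xx}$, the last bracket equals $w-B$, where
\[
B:=r+2\kappa rr_x-\tfrac12\kappa^2r^3+\zeta+\zeta_{xx}.
\]
Thus
\begin{equation}\label{eq.second}
\frac12\frac d{dt}\int Gr^2=-\frac\kappa{12}\int Gr^4-\int Gw(w-B)
-\frac12\int(\zeta_x+\kappa D)Gr^2+\int GrD_x .
\end{equation}
We discard the first term, and bound the second by $-\frac12\int Gw^2+\frac12\int GB^2$. To
handle the cubic term in $B$, observe that
\[
\kappa\int Gr^6=-\int G_xr^5=5\int Gr^4r_x .
\]
The Cauchy--Schwarz inequality then gives $\kappa^2\int Gr^6\le25\int Gr^2r_x^2$. Therefore
\[
\frac1{a^2}\int GB^2\le C\big(1+\kappa^2\|r_x\|_\infty^2
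+a^{-2}\|\zeta+\zeta_{xx}\|_\infty^2\big)\mathcal L .
\]
For the last term of \eqref{eq.second}, \eqref{eq.Gbounds} yields
\[
\frac1{a^2}\int GrD_x\le\frac1{a^2}\|D_x\|\,\|G\|_\infty^{1/2}\Big(\int Gr^2\Big)^{1/2}
\le C\kappa\delta^{1/2}\|D_x\|\,\mathcal L .
\]
Now we divide \eqref{eq.second} by $a^2$ and add \eqref{eq.first}. The integrals of $Gw^2$
cancel, and we obtain $\mathcal L'\le C\Theta\mathcal L$ with
\[
\Theta:=\kappa\eta^{1/2}\|f\|+\kappa a^2+\kappa\delta^{1/2}\|D_x\|+\|\zeta_x\|_\infty
+\frac{\|\zeta+\zeta_{xx}\|_\infty^2}{a^2}+\delta^{-4}+\kappa^2\|r_x\|_\infty^2 .
\]

\noindent{\bf Lower bound for $\Lambda$.}
By \eqref{eq.apriori} and \eqref{eq.D},
\[
\int_0^T\|r_x\|_\infty^2dt\le C(R^{11/8}+\tau^{-6}R)\le CR^{11/8}.
\]
Recall that $\|S_x\|_Q^2\le CR$ and, from \eqref{eq.parameters}, that
$\kappa^{-1}=\tau^{21/2}R^{1/2}$. Up to constants, the contributions of the seven terms of
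$\Theta$ to $\kappa^{-1}\int_0^T\Theta\,dt$ are then bounded, in order, by
\[
\tau R,\quad\tau R,\quad\tau R,\quad\tau^{15/2}R,\quad\tau^{-1/2}R^{1/2},\quad
\tau^{-59/2}R^{1/2},\quad\tau^{-21/2}R^{7/8}.
\]
Each of these numbers is at most $\tau R=R^{99/100}$. By Gronwall's lemma,
$\mathcal L(T)\le\mathcal L(0)e^{C\kappa\tau R}$.

Finally, $\varphi(\cdot,0)=0$ and $q(\cdot,T)\le\Lambda+\|u(T)\|-\mathcal A(f)$. Hence
\[
\mathcal L(0)\le(1+\|u_0\|^2)e^{\kappa\|u_0\|},\qquad
\mathcal L(T)\ge\tfrac12e^{\kappa(\mathcal A(f)-\Lambda-\|u(T)\|)} .
\]
Taking logarithms, we conclude that
$\mathcal A(f)-\Lambda\le C(\kappa^{-1}+R^{3/4}+\tau R)\le C\tau R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.energy}]
We have $k_X(x)=m1_{\{x>X\}}-|\Od\cap(0,x)|$ for $x\ne X$. An integration by parts gives
\[
(f(t),k_X)=\int_{\Od}F(x,t)\,dx-mF(X,t).
\]
So the supremum in \eqref{eq.energy} equals $\iint_{Q_d}F-m\mathcal A(f)$. Estimate
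\eqref{eq.energy} now follows from \eqref{eq.balance} and Proposition \ref{prop.action}, with
$\varepsilon(R)=C(\varepsilon_1(R)+R^{-1/100})$.

For \eqref{eq.gain} we take $\Od=(0,1)$. Then
$\|k_X\|^2=\frac13(X^3+(1-X)^3)\le\frac13$, so the supremum in \eqref{eq.energy} is at most
$R\sqrt{T/3}$. This value is reached for $f=R\sqrt{3/T}\,(1-x)$ and $X\equiv0$.
\end{proof}

\section{The robust control problem}\label{sec.game}

From now on constants may also depend on $u_d$ and $\Od$. For $g\in L^2(Q)$, define
\[
\mathcal C(g):=\frac12\iint_{Q_d}|u[g]-u_d|^2dxdt,\qquad
\mathcal E_\gamma(g):=\sup_{X\in\Gamma}\Big(\langle g,k_X\rangle
-\frac{m\gamma^2}2\int_0^T\dot X^2dt\Big).
\]
The functional $\mathcal E_\gamma$ is Lipschitz with constant $\sqrt T$. For $\gamma\le1$ we
apply Theorem \ref{thm.energy} with $f=\gamma^{-2}g$ and $R=\gamma^{-2}(1+\|g\|_Q)$. The terms
containing $u_d$ are $O(R^{1/2})$ by \eqref{eq.apriori}. Hence
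\begin{equation}\label{eq.approx}
\big|\gamma^2\mathcal C(\gamma^{-2}g)-\mathcal E_\gamma(g)\big|\le e_\gamma(1+\|g\|_Q),\qquad
e_\gamma:=\varepsilon(\gamma^{-2})+C\gamma .
\end{equation}
The numbers $e_\gamma$ are bounded and tend to $0$ with $\gamma$. We also put
$c_0:=\frac{m^2}8-\frac12\|b\|^2$, so that
\begin{equation}\label{eq.Phiplus}
\Phi^+(k;H)=c_0+(H+b,k)-\frac{\sigma^2}2\|k1_{\Oc}\|^2 .
\end{equation}

\subsection{Existence and characterization of the worst disturbance}

\begin{proof}[Proof of Theorem \ref{thm.worst}]
By \eqref{eq.apriori}, $0\le\mathcal C(f)\le C(1+\|f\|_Q)$. By Lemma \ref{lem.wp},
$\mathcal C$ is weakly sequentially continuous. Hence $J$ is coercive and weakly lower
semicontinuous in $v$, and so is $-J$ in $\psi$. The inner extrema in \eqref{eq.values} are
therefore attained. The map $v\mapsto\max_\psi J$ is weakly lower semicontinuous and bounded
below by $\frac{\ell^2}2\|v\|_Q^2$. The map $\psi\mapsto\min_vJ$ is weakly upper
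semicontinuous and bounded above by $J(0,\psi;h)$, which tends to $-\infty$ as
$\|\psi\|_Q\to\infty$. So the outer extrema are attained as well.

Let $\gamma\le1$, $g:=\gamma^2(h+v)$ and $\Psi:=\gamma^2\psi$. Then
\[
\gamma^2J(v,\psi;h)=\mathcal I(\Psi)+\tfrac12\gamma^2\ell^2\|v\|_Q^2,\qquad
\mathcal I(\Psi):=\gamma^2\mathcal C\big(\gamma^{-2}(g+\Psi)\big)-\tfrac12\|\Psi\|_Q^2 .
\]
The key observation is that $\|k_X-b\|=m/2$ for every $X\in[0,1]$. Equivalently,
$\frac12\|k_X\|^2=c_0+(b,k_X)$. Thus, for every path $X\in\Gamma$,
\begin{equation}\label{eq.square}
\langle g+\Psi,k_X\rangle-\tfrac12\|\Psi\|_Q^2
=\langle g+b,k_X\rangle+Tc_0-\tfrac12\|\Psi-k_X\|_Q^2 .
\end{equation}
Put $M:=\mathcal E_\gamma(g+b)+Tc_0$ and $\Delta(\Psi):=\inf_{X\in\Gamma}\|\Psi-k_X\|_Q$. From
\eqref{eq.square},
\[
\mathcal E_\gamma(g+\Psi)-\tfrac12\|\Psi\|_Q^2\le M-\tfrac12\Delta(\Psi)^2,
\]
and the supremum of the left--hand side over $\Psi\in\{k_X:X\in\Gamma\}$ equals $M$. Since
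$\|\Psi\|_Q\le\Delta(\Psi)+\sqrt T$, estimate \eqref{eq.approx} and Young's inequality give
\begin{equation}\label{eq.I}
\mathcal I(\Psi)\le M-\tfrac14\Delta(\Psi)^2+Ce_\gamma N\quad\text{for all }\Psi,\qquad
\max\mathcal I\ge M-Ce_\gamma N .
\end{equation}
Hence $\Delta(\Psi)^2\le Ce_\gamma N$ at every maximizer. By \eqref{eq.approx} we also have
$|\mathcal I(b)+Tm^2/8-M|\le Ce_\gamma N$. This proves a) and b), with $\varepsilon_\gamma$ a
fixed multiple of $e_\gamma$.
\end{proof}

\subsection{The values of the game}
Let $\mathbf K:=\{k\in L^2(Q):k(t)\in\mathcal K\text{ for a.e. }t\}$. This set is bounded,
closed and convex. For $g\in L^2(Q)$, the concave problem
\[
\mathcal M(g):=\max_{k\in\mathbf K}\Big(\langle g,k\rangle-\frac{\sigma^2}2\|k1_{\Oc}\|_Q^2\Big)
\]
therefore has a maximizer $k^g$. We set $V^g:=-\sigma k^g1_{\Oc}$. Note that $\mathcal M$ is
Lipschitz and that $\|V^g\|_Q\le\sigma\sqrt T$.

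\begin{lemma}\label{lem.follower}
\begin{enumerate}
\item[a)] For all $g$ and $\gamma$, we have
$\mathcal E_\gamma(g+\sigma V^g)+\frac12\|V^g\|_Q^2\le\mathcal M(g)$.
\item[b)] For fixed $g$, as $\gamma\to0$ and uniformly in $V\in L^2(\Oc\times(0,T))$,
\[
\mathcal E_\gamma(g+\sigma V)+\tfrac12\|V\|_Q^2\ge\mathcal M(g)+\tfrac12\|V-V^g\|_Q^2
-o(1)(1+\|V\|_Q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square, we find that for every $V\in L^2(\Oc\times(0,T))$,
\begin{equation}\label{eq.V}
\langle g+\sigma V,k^g\rangle+\tfrac12\|V\|_Q^2=\mathcal M(g)+\tfrac12\|V-V^g\|_Q^2 .
\end{equation}
The optimality condition for $k^g$ reads $\langle g+\sigma V^g,k-k^g\rangle\le0$ for all
$k\in\mathbf K$. Taking $k=k_X$ and using \eqref{eq.V} with $V=V^g$ gives a).

For b), we first check that $\mathbf K$ is the closed convex hull of $\{k_X:X\in\Gamma\}$. By
averaging in time, any $k\in\mathbf K$ is a limit of elements of $\mathbf K$ that are
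piecewise constant in $t$. Each of their values can be approximated by $b+\mu\in\mathcal K$
with $\mu$ a step function, and such an element is a convex combination of profiles $k_X$,
$X\in[0,1]$. Multiplying the weights of the different time intervals, we obtain a convex
combination of functions $k_X$ with $X$ piecewise constant in $t$. Finally, these paths can
be approximated by paths in $\Gamma$, since $\|k_X-k_Y\|^2=m^2|X-Y|$.

Given $\alpha>0$, choose a finite convex combination $\sum_i\theta_ik_{X_i}$, with
$X_i\in\Gamma$, within distance $\alpha$ of $k^g$. For every $\tilde g\in L^2(Q)$,
\[
\mathcal E_\gamma(\tilde g)\ge\langle\tilde g,k^g\rangle-\alpha\|\tilde g\|_Q
-\frac{m\gamma^2}2\max_i\int_0^T\dot X_i^2dt .
\]
We take $\tilde g=g+\sigma V$ and use \eqref{eq.V}. Since $\alpha$ is arbitrary, b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.values}]
Write $V:=\gamma\ell v$ and $\Psi:=\gamma^2\psi$, so that $\gamma^2v=(\gamma/\ell)V$.

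\noindent{\bf Upper value.}
By \eqref{eq.I} and the Lipschitz property of $\mathcal E_\gamma$, uniformly in $V$,
\[
\gamma^2\max_\psi J(v,\psi;h)=\mathcal E_\gamma(H+b+\sigma V)+\tfrac12\|V\|_Q^2+Tc_0
+o(1)(1+\|V\|_Q).
\]
We apply Lemma \ref{lem.follower} with $g=H+b$. The right--hand side is at most
$\mathcal M(g)+Tc_0+o(1)$ for $V=V^g$. For every $V$ it is at least
$\mathcal M(g)+Tc_0+\frac14\|V-V^g\|_Q^2-o(1)$. Hence the minimizers converge to $V^g$ and, by
\eqref{eq.Phiplus},
\[
\gamma^2J^+(h)\longrightarrow\mathcal M(H+b)+Tc_0
=\max_{k\in\mathbf K}\int_0^T\Phi^+(k(t);H(t))\,dt .
\]

\noindent{\bf Lower value.}
By \eqref{eq.approx}, uniformly in $V$ and $\Psi$,
\[
\gamma^2J(v,\psi;h)=\mathcal E_\gamma(H+\Psi+\sigma V)+\tfrac12\|V\|_Q^2-\tfrac12\|\Psi\|_Q^2
+o(1)(1+\|V\|_Q+\|\Psi\|_Q).
\]
Part a) of Lemma \ref{lem.follower} gives, uniformly in $\Psi$,
\[
\gamma^2\min_vJ(v,\psi;h)\le\mathcal M(H+\Psi)-\tfrac12\|\Psi\|_Q^2+o(1)(1+\|\Psi\|_Q).
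\]
As $\mathcal M$ is Lipschitz, only a fixed bounded set of $\Psi$ matters in the supremum of
the right--hand side. For each fixed $\Psi$, part b) gives the reverse inequality up to
$o(1)$. Therefore
\[
\gamma^2J^-(h)\longrightarrow\sup_\Psi\big(\mathcal M(H+\Psi)-\tfrac12\|\Psi\|_Q^2\big)
=\sup_{k\in\mathbf K}\int_0^T\Phi^-(k(t);H(t))\,dt,
\]
where we exchanged the two suprema and took $\Psi=k$.

It remains to see that $\sup_{\mathbf K}\int_0^T\Phi^\pm dt=\int_0^T\max_{\mathcal K}\Phi^\pm dt$.
This is clear when $H$ is piecewise constant in $t$, and both sides are Lipschitz in
$H\in L^2(Q)$. It follows also that $k^*:=k^{H+b}$ is a maximizer for almost every $t$.
\end{proof}

\subsection{The duality gap}

\begin{lemma}\label{lem.gap}
Let $H\in L^2(0,1)$. Then $\max_{\mathcal K}\Phi^+(\cdot\,;H)=\max_{\mathcal K}\Phi^-(\cdot\,;H)$
if and only if there is $X\in[0,1]$ such that
\begin{equation}\label{eq.nogap}
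\int_X^Y\big(H+b-\sigma^2k_X1_{\Oc}\big)dx\ge0\qquad\text{for all }Y\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
For $k=b+\mu\in\mathcal K$ we have $\Phi^+-\Phi^-=\frac12\int(\frac{m^2}4-\mu^2)\ge0$, with
equality exactly when $k$ is one of the $k_X$. Both maxima are attained, so they agree if and
only if some $k_X$ maximizes $\Phi^+$. By \eqref{eq.Phiplus}, $\Phi^+$ is concave, and
$\mathcal K$ is the closed convex hull of the $k_Y$. Hence $k_X$ is a maximizer if and only if
\[
(H+b-\sigma^2k_X1_{\Oc},\,k_Y-k_X)\le0\qquad\text{for all }Y\in[0,1].
\]
This scalar product is $-m$ times the integral in \eqref{eq.nogap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.gap}]
a) The profile $k_X$ is nonnegative to the right of $X$ and nonpositive to the left. Thus
$\int_X^Yk_X1_{\Oc}\ge0$ for all $X,Y$. For $H=0$, condition \eqref{eq.nogap} therefore forces
$X$ to minimize the function $Y\mapsto\int_0^Yb$. This function is concave and not constant,
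so $X\in\{0,1\}$, and \eqref{eq.nogap} becomes \eqref{eq.threshold}. For the same reasons, the
set of $\sigma$ for which \eqref{eq.threshold} holds with $X=0$ or $X=1$ is a closed interval
containing $0$. This proves the first assertion.

If the second one failed, there would be saddle points along a sequence with $\gamma\to0$,
$\gamma/\ell=\sigma>\sigma_*$ and $\gamma^2h\to0$. Theorem \ref{thm.values} would give
$j^+=j^-$, a contradiction.

b) Let $H=0$, $\sigma\le1$ and $\beta:=1-\sigma^21_{\Oc}\ge0$. With respect to $1/2$, the
function $\beta$ is even, while $b$ is odd and nonincreasing. So for $b+\mu\in\mathcal K$,
\[
\int\beta b\mu=\int\beta b\,\big(\mu-\mu(\tfrac12)\big)\le0,
\]
with equality when $\mu$ is constant. Expanding the two functionals, we get
\begin{align*}
\Phi^+(b+\mu;0)&=\Phi^+(b;0)+\int\beta b\mu-\frac{\sigma^2}2\int_{\Oc}\mu^2,\\
\Phi^-(b+\mu;0)&=\Phi^+(b;0)+\int\beta b\mu+\frac12\int\beta\mu^2-\frac{m^2}8 .
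\end{align*}
The first is maximal at $\mu=0$, and the second at $\mu=m/2$. The maxima differ by
$\sigma^2m^2|\Oc|/8$, and a) then shows that $\sigma_*=0$.

c) Here $b=\frac12-x$ and $c_0=\|b\|^2=\frac1{12}$. For $\sigma\le1$ the formulas follow from
b) and its proof, since $\Phi^+(b;0)=\frac16-\frac{\sigma^2}{24}$. Let $\sigma\ge1$. Then
$\Phi^-\le0$, with equality at $0\in\mathcal K$. The unconstrained maximizer $b/\sigma^2$ of
\eqref{eq.Phiplus} belongs to $\mathcal K$, and gives the value
$\frac1{12}+\frac1{24\sigma^2}$.

d) Choose $[X-s,X+s]\subset\omega$ with $s>0$, and set
\[
H(x):=\frac{1+\sigma^2}{s}\,\sgn(x-X)\,1_{\{|x-X|<s\}}.
\]
Then $\int_X^YH\ge(1+\sigma^2)|Y-X|$ for all $Y\in[0,1]$. Since
$|b-\sigma^2k_X1_{\Oc}|\le1+\sigma^2$, condition \eqref{eq.nogap} holds.
\end{proof}

\begin{remark}
The threshold can be positive and finite. Take $\Oc=\Od=(\frac12,1)$. Condition
\eqref{eq.threshold} fails for $X=1$, $Y=0$. For $X=0$ it is trivial when $Y\le\frac12$, and
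for $Y=\frac12+y$ it reads
$\frac18+\frac y4-\frac{y^2}2\ge\sigma^2(\frac y2-\frac{y^2}2)$, $0\le y\le\frac12$. Hence
$\sigma_*=1$.
\end{remark}

\section{Comments and open problems}\label{sec.comments}

We close with an interpretation of the gap and with some questions that our arguments leave
open.
\begin{itemize}
\item If $k$ is the mean of $k_X$ for a random switching point $X$, then $\Phi^+-\Phi^-$ is
half the variance of $k_X$. The gap thus comes from the follower having to guard against
several switching points at once. In Corollary \ref{cor.gap} c), letting $\sigma\to\infty$
only lowers $j^+$ from $T/6$ to $T/12$, whereas a follower who knows the disturbance obtains
$j^-=0$ as soon as $\sigma\ge1$.
\item When $j^+=j^-$, we have proved only that $J^+-J^-=o(\gamma^{-2})$. We do not know
whether an exact saddle point exists for $\sigma<\sigma_*$, or for the leader of Corollary
\ref{cor.gap} d). Nor do we know whether some leader can then reach a prescribed trajectory
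at time $T$.
\item The case $\gamma/\ell\to\infty$ and feedback strategies are not covered by Theorem
\ref{thm.values}.
\item The exponent $99/100$ has not been optimized. It would be interesting to find the next
term in \eqref{eq.gain}.
\end{itemize}

\section{Appendix}

Let $\mathcal Z:=H^1(0,T;L^2(0,1))\cap L^2(0,T;H^4(0,1)\cap H_0^2(0,1))$. This space embeds
continuously in $C([0,T];H_0^2(0,1))$ and compactly in $C([0,T];H^1(0,1))$. Since our forces
are large, we recall why no smallness is needed in \eqref{eq.ks}.

\begin{lemma}\label{lem.wp}
For $u_0\in H_0^2(0,1)$ and $f\in L^2(Q)$, system \eqref{eq.ks} has a unique solution
$u[f]\in\mathcal Z$. If $f_n\rightharpoonup f$ in $L^2(Q)$, then $u[f_n]\to u[f]$ weakly in
$\mathcal Z$ and strongly in $L^2(Q)$.
\end{lemma}

\begin{proof}
Use the Galerkin method with the eigenfunctions of the clamped operator $\partial_x^4$.
Inequality \eqref{eq.basic} bounds the approximations in $L^\infty(0,T;L^2)\cap L^2(0,T;H^2)$.
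Testing with $u_{xxxx}$ and using $\|uu_x\|\le\|u\|\|u_{xx}\|$, we get
\[
\frac d{dt}\|u_{xx}\|^2+\|u_{xxxx}\|^2\le\big(\|f\|+(1+\|u\|)\|u_{xx}\|\big)^2 .
\]
Together with the equation, this gives a bound in $\mathcal Z$ which is uniform for $f$ in
bounded sets. The compact embedding allows us to pass to the limit. If $u$ and $u+y$ are two
solutions, then $\frac d{dt}\|y\|^2\le(1+\|u_x\|_\infty)\|y\|^2$, so $y=0$. The last
assertion follows from the uniform bound, compactness and uniqueness.
\end{proof}

\begin{lemma}\label{lem.hj}
Let $f\in C_c^\infty(Q)$, extended by zero, and let $F(x,t)=\int_0^xf(y,t)dy$ for
$x\in\mathbb R$. The function
\[
S(x,t):=\inf\Big\{\int_0^t\big(\tfrac12\dot X^2+F(X(s),s)\big)ds:\
X\in H^1(0,t;\mathbb R),\ X(t)=x\Big\},\qquad S(x,0):=0,
\]
is locally Lipschitz on $\mathbb R\times[0,T]$ and satisfies $S_t+\frac12S_x^2=F$ almost
everywhere. Moreover, $|S|\le\sqrt T\|f\|_Q$ and $S(\cdot,T)\ge\mathcal A(f)$.
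\end{lemma}

\begin{proof}
The potential $F$ is smooth, and bounded together with its derivatives. The first assertion
is then the classical dynamic programming theorem of the calculus of variations; see
\cite[Chapter 6]{CS}. The bound on $|S|$ follows from $|F|\le\|f(t)\|$ and comparison with a
constant path. Finally, $F$ is constant in $x$ on each side of $[0,1]$. Projecting a path
onto $[0,1]$ therefore does not increase its action, which gives the last inequality.
\end{proof}

\end{document}
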